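# A Worst-case $n^{-1/4}$ Barrier for Loss-based Conditional Coverage Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The coverage assessment network (CaNet) learns a narrow prediction interval (PI) and an estimate of its conditional coverage by minimizing one loss. We determine how much any redesign of that loss could gain. We consider labels in $[0,1]$, atomless features, and finite classes of VC-subgraph dimension $d$ that contain an optimal PI of positive average width together with its true conditional coverage. Our lower bounds are for prediction levels of at least 90% and large $n/d$. For every per-sample loss fixed in advance, we construct a class on which the empirical minimizer has $L^1$ conditional coverage error at least of order $(d/n)^{1/4}$ with constant probability, under any data-independent penalty. An explicit loss attains this rate when the Lagrange multiplier of the PI problem is known. In contrast, a procedure based on tests attains $\sqrt{d\log(n/d)/n}$ without knowing the multiplier. This is optimal, including the logarithm, among procedures whose intervals have reasonable width and coverage. In $L^p$, loss minimization is suboptimal in the worst case exactly when $p<2$.

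## 1 Introduction

A high-quality PI has the smallest possible average width at a prescribed marginal coverage (Pearce et al., 2018). Its coverage at a particular feature value can be far from the prescribed level. The CaNet paper (Anonymous) therefore attaches a coverage estimator to the interval and trains both by minimizing a single loss. Its Theorem 4.1 bounds the $L^1$ conditional coverage error by the square root of an excess cross-entropy, and its Theorem 4.5 controls the empirical cross-entropy at order $n^{-1/2}$. Together they suggest a rate of $n^{-1/4}$. We ask whether a better loss could do better.

The question has two difficulties. First, the quantity being estimated depends on the interval that the learner selects. We assume only that the class can represent the intended target, namely one optimal interval and its conditional coverage. Nothing is assumed about the conditional coverage of the other intervals. Second, a lower bound must cover every loss, including losses that are discontinuous, improper or dependent on the sample size. We handle these with a telescoping identity. It shows that a loss cannot penalize coverage errors strongly without becoming noisy when it compares two equally good intervals.

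**Summary of Contributions**: All results are under Assumption 2.2 below. (1) We prove that every loss fixed in advance has worst-case $L^1$ error at least of order $(d/n)^{1/4}$, at prediction levels of at least 90% and for large $n/d$. The bound persists under data-independent penalties and under averaging in ensembles of fixed size. (2) We give a loss that attains this rate for a known Lagrange multiplier. (3) We give a test-based procedure that is polynomially faster for every $p<2$, and we prove a matching lower bound for procedures that return reasonable intervals.

## 2 Evaluating Jointly Learned PIs and Coverage Estimators

We observe $n$ i.i.d. copies $(x_i,y_i)$ of $(X,Y)\sim\pi$, where $Y\in[0,1]$. A *hypothesis* is a triple $h=(L,U,P)$ of measurable functions from the feature space to $[0,1]$, with $L\le U$. We call $[L,U]$ its interval and $P$ its *head*. Write

$$w_h=U-L,\qquad k_h(x,y)=\mathbf 1\{L(x)\le y\le U(x)\},\qquad A_h(x)=\mathbb E[k_h\mid X=x].$$

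The average width, marginal coverage and conditional coverage error are

$$IW(h)=\mathbb E w_h,\qquad CP(h)=\mathbb E A_h,\qquad \widetilde{CE}_p(h)=\|A_h-P_h\|_{L^p(X)}.$$

These expectations are over a new test point. A *best-quality* PI solves

$$W^*=\min IW\quad\text{subject to}\quad CP\ge 1-\alpha \tag{2.1}$$

over all measurable intervals.

**Definition 2.1** ($d$-class)**.** *A finite set $\mathcal H$ of hypotheses is a $d$-class if each of its three families of functions $\{L\}$, $\{U\}$, $\{P\}$ has VC-subgraph dimension at most $d$, where $d\ge1$.*

This corresponds to Assumption 4.2 of the CaNet paper. Finiteness only ensures that minima exist and suprema are measurable. None of our bounds depends on $|\mathcal H|$.

**Assumption 2.2.** *The law of $X$ is atomless, $W^*>0$, and the $d$-class $\mathcal H$ contains a hypothesis $h^*$ whose interval solves (2.1) and whose head equals $A_{h^*}$ almost surely.*

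We mark the quantities of $h^*$ with a star. By Lemma A.1, $CP(h^*)=1-\alpha$, and there is a *multiplier* $\mu\ge0$ for which the *regret*

$$\rho_h=(A^*-\mu w^*)-(A_h-\mu w_h) \tag{2.2}$$

is almost surely nonnegative for every $h$.

**Definition 2.3** (Loss minimizer)**.** *Let $\ell$ be any real function of four real arguments, and let $\Omega:\mathcal H\to\mathbb R$ be a penalty. The loss minimizer is*

$$\hat h=\arg\min_{h\in\mathcal H}\ \frac1n\sum_{i=1}^n\ell\big(L(x_i),U(x_i),P(x_i),y_i\big)+\Omega(h),$$

*with ties broken by a fixed order. The loss may depend on $n,d,\alpha,\mu$, but not on $\mathcal H$ or the data. The penalty and the order may also depend on $\mathcal H$.*

For fixed hyperparameters, the total loss of CaNet has this form.

## 3 Methodology

We use two procedures. The first attains the best rate available to a loss. The second goes beyond it.

**A Corrected Loss.** Given the multiplier $\mu$, set $k=\mathbf 1\{L\le y\le U\}$ and

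$$\ell_\mu(L,U,P,y)=(k-P)^2-\big(k-\mu(U-L)+\mu+1\big)^2. \tag{3.1}$$

The mean of the first square contains the unwanted variance term $A(1-A)$, as Appendix A.4 of the CaNet paper observes. The second square cancels this term and also rewards a good interval.

**The Audit Procedure.** Split the data into halves $\mathcal D_1,\mathcal D_2$ of size $n'=\lfloor n/2\rfloor$, with empirical averages $\langle\cdot\rangle_1,\langle\cdot\rangle_2$. Put

$$\epsilon=\sqrt{d/n},\qquad \tau=\epsilon\log(e/\epsilon)\le 1.$$

The constants $K,K'$ below depend only on the desired confidence.

1. **Candidates.** Group together hypotheses that have the same values of $k_h$ on $\mathcal D_1$ and the same values of $\lfloor P_h/\epsilon\rfloor$ on the features of $\mathcal D_2$. From each group, keep one member with least $\langle w_h\rangle_2$. Discard it if $\langle k_h\rangle_1<1-\alpha-K\epsilon$. Call the remaining set $\mathcal N$.

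2. **Audits.** For $h,h'\in\mathcal N$ and $\lambda\ge0$, let
$$D=P_{h'}+\lambda(w_h-w_{h'})-P_h,\qquad \psi=\max\{-1,\min\{1,D/\tau\}\},$$
and define
$$T(h)=\sup_{h',\lambda}\Big\langle\psi\,(k_h-P_h)-\frac\tau2\psi^2\Big\rangle_2 .$$

3. **Selection.** Among the $h\in\mathcal N$ with $T(h)\le K'\epsilon$, return one with least $\langle w_h\rangle_2$. If there is none, return any member of $\mathcal H$.

The function $P_{h'}+\lambda(w_h-w_{h'})$ is a rival estimate of the coverage of the interval of $h$. By (2.2), it is accurate when $h'=h^*$, $\lambda=\mu$, and $h$ has small regret. Each audit thus compares two predictions about the *same* coverage indicator.

## 4 Theoretical Analysis

We first state the barrier and show that it is attained. We then determine the rate without the restriction to loss minimizers. Proofs are in the appendices.

**Theorem 4.1** (Barrier for every loss)**.** *Let $0<\alpha\le1/10$ and $n\ge12800\,d/\alpha$. For every loss $\ell$ there is a $d$-class $\mathcal H$ with the following property. For every penalty and tie-breaking order, there is a distribution satisfying Assumption 2.2, with multiplier $1$, under which*

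$$\mathbb P\left(\widetilde{CE}_1(\hat h)\ge\frac{\alpha}{640}\Big(\frac dn\Big)^{1/4}\right)\ge\frac1{20}.$$

*Moreover, every interval in $\mathcal H$ is best-quality for this distribution, and every head has mean $1-\alpha$.*

The bound also holds for $\widetilde{CE}_p$, $p\ge1$, since these errors increase with $p$. The last sentence of the theorem shows that the failure is invisible in the average width, the marginal coverage and the average of the head.

**Theorem 4.2** (The barrier is attained)**.** *Under Assumption 2.2 with multiplier $\mu$, the unpenalized minimizer of $\ell_\mu$ satisfies*

$$\mathbb E\big[\widetilde{CE}_2(\hat h)^2+\rho_{\hat h}(X)\big]\le C(1+\mu)^2\sqrt{d/n}$$

*for a universal constant $C$. Hence, for $1\le p\le\infty$,*

$$\mathbb E\,\widetilde{CE}_p(\hat h)\le C(1+\mu)(d/n)^{1/(2\max\{p,2\})}.$$

The interval guarantee here concerns the regret, not the constraint in (2.1). The audit procedure controls width and coverage separately. Define

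$$r_p=\sqrt{\frac{d\log(n/d)}{n}}+\Big(\frac dn\Big)^{1/(2p)}.$$

**Theorem 4.3** (Beyond loss minimization)**.** *For every $\gamma\in(0,1)$ there are constants $K,K',C$, depending only on $\gamma$, with the following property. Under Assumption 2.2 and for $n\ge3d$, with probability at least $1-\gamma$ the audit procedure returns $\hat h\in\mathcal H$ such that*

$$CP(\hat h)\ge1-\alpha-C\sqrt{d/n},\qquad IW(\hat h)\le W^*+C\sqrt{d/n},$$

*and $\widetilde{CE}_p(\hat h)\le Cr_p$ for all $1\le p\le\infty$.*

A lower bound for all procedures must exclude outputs such as the interval $[0,1]$ with head $1$. Call an output *poor* if $CP<3/4$ or $IW>1/4$.

**Theorem 4.4** (Limit for every procedure)**.** *Let $0<\alpha\le1/10$. There is $c>0$, depending only on $\alpha$, such that for all $n\ge3d$ and $1\le p\le\infty$ some $d$-class has the following property. For every procedure, whether or not its output lies in the class, there is a distribution satisfying Assumption 2.2, with multiplier $1$ and $W^*=3\alpha/4$, under which*

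$$\mathbb P\big(\hat h\text{ is poor, or }\widetilde{CE}_p(\hat h)\ge c\,r_p\big)\ge c .$$

*No member of the class is poor.*

Table 1 collects the rates. Its middle column shows that the exponents suggested by the CaNet analysis, including their change at $p=2$, are the best that any loss can guarantee under Assumption 2.2.

| Error | Best loss minimizer | Best procedure |
|---|---|---|
| $p=1$ | $(d/n)^{1/4}$ | $\sqrt{d\log(n/d)/n}$ |
| $1<p<2$ | $(d/n)^{1/4}$ | $(d/n)^{1/(2p)}$ |
| $2\le p<\infty$ | $(d/n)^{1/(2p)}$ | $(d/n)^{1/(2p)}$ |

Table 1: Worst-case order of $\widetilde{CE}_p$ as $n/d\to\infty$, for fixed $p$, fixed $\alpha\le1/10$ and multiplier $1$. The last column excludes poor outputs as in Theorem 4.4.

## 5 Synthetic Examples

All examples are analyzed exactly. Throughout, $X$ is uniform on $[0,1)$, $\alpha\le1/10$, and

$$\nu=\alpha/2,\qquad \kappa=\alpha/8,\qquad b=(b_1,b_2,b_3)=\big(1-\tfrac54\alpha,\ \tfrac12\alpha,\ \tfrac34\alpha\big).$$

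Note that $b_1+\nu/2=1-\alpha$. We divide $[0,1)$ into $d$ equal *blocks*. An interval is *optimal at $x$* if it maximizes its conditional probability minus its length. A PI that is optimal at every $x$ and has $CP=1-\alpha$ solves (2.1) with multiplier $1$.

### 5.1 A Hard Family for a Given Loss

**Conditional Laws.** Let $Y$ take the values $0,\nu,1$ with probabilities $q=(q_1,q_2,q_3)$, where $q_1>1/2$. An interval that misses $0$ has value below $q_1$. The intervals $[0,0]$, $[0,\nu]$ and $[0,1]$ have values $q_1$, $q_1+q_2-\nu$ and $0$. So $[0,0]$ is optimal when $q_2\le\nu$, and $[0,\nu]$ is optimal when $q_2\ge\nu$.

For $t\in\{0,1\}$, define the *report*

$$R(t,a)=(L,U,P)=(0,\ t\nu,\ b_1+t\nu+a).$$

With $v=(1,-2,1)$, define the laws

$$q^t_a=b+(-1)^t a\,v\quad(0\le a\le\kappa),\qquad q^=_a=b+a(1,0,-1)\quad(-3\kappa\le a\le\kappa).$$

All their entries are at least $\alpha/4$, and their first entries exceed $1/2$. Under $q_a^t$, the report $R(t,a)$ gives an optimal interval and its exact coverage. Under $q^=_a$, both $R(0,a)$ and $R(1,a)$ do.

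**Choice of Parameters.** Let $\ell_{t,a}\in\mathbb R^3$ list the losses of $R(t,a)$ at $y=0,\nu,1$. Put

$$F(a)=v\cdot(\ell_{1,a}-\ell_{0,a}),\qquad J=\lceil(n/d)^{1/4}\rceil,\qquad\delta=\kappa/J.$$

Choose $a^\sharp\in\{0,\kappa\}$ to maximize $|F|$ over these two points. The $J$ increments of $F$ along the grid $0,\delta,\dots,\kappa$ sum to $F(\kappa)-F(0)$. Hence there are consecutive grid points $a_0$ and $a_1=a_0+\delta$ with

$$F(a_1)-F(a_0)\le 2|F(a^\sharp)|/J. \tag{5.1}$$

Set $a^\flat=-(a_0+a_1+a^\sharp)$.

**The Class.** Divide each block into eight equal parts $(t,i)$, with $t\in\{0,1\}$ and $1\le i\le4$. Each block has two *options* $s\in\{0,1\}$, given in Table 2.

| Part | Law under option $s$ | Report under option $s$ |
|---|---|---|
| $(t,1)$ | $q^t_{a_s}$ | $R(t,a_s)$ |
| $(t,2)$ | $q^t_{a_{1-s}}$ | $R(t,a_{1-s})$ |
| $(t,3)$ | $q^=_{a^\sharp}$ | $R(\lvert t-s\rvert,a^\sharp)$ |
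| $(t,4)$ | $q^=_{a^\flat}$ | $R(t,a^\flat)$ |

Table 2: The two options in one block.

For $\theta\in\{0,1\}^d$, let $\pi_\theta$ and $(0,U_\theta,P_\theta)$ use option $\theta_j$ in block $j$. Let

$$\mathcal H=\{(0,U_\theta,P_{\theta'}):\theta,\theta'\in\{0,1\}^d\}.$$

Each coordinate family has at most $2^d$ members, so $\mathcal H$ is a $d$-class. The interval and the head can be selected independently.

The choice of $a^\flat$ makes every head have mean $1-\alpha$. Under every $\pi_\theta$, all intervals in $\mathcal H$ are optimal at every $x$ and have $CP=1-\alpha$. Also $P_\theta$ is the exact coverage of $[0,U_\theta]$, and $W^*=\nu/2$. Thus Assumption 2.2 holds.

Call a hypothesis *wrong in block $j$* unless both its interval and its head use option $\theta_j$ there. If they use different options, the error is $\nu$ on a quarter of the block. If both use $1-\theta_j$, the error is $\delta$ on half of it. Since $\nu/4=\kappa\ge\delta$,

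$$\text{the average of }|A_h-P_h|\text{ over a wrong block is at least }\delta/2. \tag{5.2}$$

### 5.2 Ensembles and Two-stage Training

**Ensembles.** CaNet averages the endpoints and heads of $m$ networks. Theorem 4.1 remains true if $\hat h$ is averaged in this way with any $m-1$ other members of $\mathcal H$, provided $m\le2(n/d)^{1/4}$. It suffices to check (5.2) for the average, in a block where $\hat h$ is wrong.

Suppose first that the members' intervals disagree in this block. Then the averaged interval covers only the atom $0$ on both parts $(t,3)$. The two errors there sum to $\nu$, giving a block error of at least $\nu/8\ge\delta/2$.

Otherwise all intervals use some option $s$, and a fraction $\phi$ of the heads use $1-s$. If $s=\theta_j$, then $\phi\ge1/m$ and the block error is at least $\kappa/m\ge\delta/2$. If $s\ne\theta_j$, the block error is $\phi\kappa+(1-\phi)\delta/2\ge\delta/2$.

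**Two-stage Training.** Suppose the interval is selected by a loss and penalty that ignore $P$, and a head is then selected from the class by any rule. Use the same construction with $J=1$. The selected interval depends only on observations in the parts $(t,3)$, whose law does not depend on $\theta$. For uniform $\theta$, half of the blocks are therefore wrong on average. By (5.2), some $\pi_\theta$ has $\mathbb E\,\widetilde{CE}_1\ge\alpha/32$, however large $n$ is.

### 5.3 The CaNet Loss

Let $Q_1,Q_2,Q_3$ be uniform on $[0,\nu]$, $[\nu,2\nu]$ and $[2\nu,1]$. Consider mixtures $\sum_iq_iQ_i$ with $q_1\ge1-3\alpha/2$. Their density exceeds $1$ on the first piece, equals $q_2/\nu$ on the second, and is below $1$ on the third. Hence $[0,\nu(1+t)]$, for $t\in[0,1]$, has coverage $q_1+tq_2$ and is optimal in each of the cases

$$q_2=\nu;\qquad t=0\text{ and }q_2\le\nu;\qquad t=1\text{ and }q_2\ge\nu. \tag{5.3}$$

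Take $q=b$ everywhere, and let $t(x)$ equal $0$ and $1$ on sets of measure $1/2$. Consider the class consisting of

$$h^*=(0,\ 3\nu/2,\ 1-\alpha),\qquad h'=\big(0,\ \nu(1+t),\ 1-\alpha+\tfrac\nu2(t-\tfrac12)\big).$$

It satisfies Assumption 2.2, and both members have the same $IW$ and $CP$. With the constant head $1-\alpha$, both intervals would have the same expected cross-entropy. The head of $h'$ lies halfway between that constant and $A_{h'}$, so its expected cross-entropy is strictly smaller.

With hard coverage indicators, the population loss of CaNet therefore prefers $h'$ whenever the cross-entropy has positive weight. Yet $\widetilde{CE}_1(h')=\alpha/8$. So under Assumption 2.2 that loss can be inconsistent, whereas (3.1) is consistent.

## 6 Related Work

**Conditional Coverage Estimation.** Braun et al. (2025) and Zhou et al. (2026) assess an already trained prediction set by fitting a classifier to its coverage indicators. The former obtain variational lower bounds on conditional miscoverage, and our statistic $T$ is of a similar type. The latter derive convergence rates from an assumed rate for the classifier. Ohn (2026) finds minimax rates for the deviation from nominal conditional coverage under Hölder conditional densities. Bao et al. (2026) pursue that target through minimax optimization. These works do not give lower bounds over all training losses for a jointly learned interval and head. The regret (2.2) is the excess-mass regret of Polonik (1995).

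**Limits of Loss Minimization.** A Bayes action and its risk can be elicited jointly (Fissler & Ziegel, 2016; Frongillo & Kash, 2021), and (3.1) is an instance of that construction. The closest precedent for Theorem 4.1 that we know is the efficiency gap of Dimitriadis et al. (2020). They show that M-estimators of vector-valued functionals can fail to attain the asymptotic variance of estimators based on moment conditions. Our gap is in the exponent of $n$, holds in finite samples, and requires no regularity of the loss. That ties between risk minimizers cause slow rates is familiar from Lee et al. (1998), where the loss is fixed.

**Estimation by Testing.** The audits build on minimum-distance and test-based estimation (Yatracos, 1985; Baraud, 2021), with Huber-type clipping. The proof of Theorem 4.4 uses Assouad's method (Tsybakov, 2009) and unobserved random cells, a device from distribution-free impossibility results such as Barber (2020).

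## 7 Conclusion

When a VC class is only known to contain an optimal interval and its conditional coverage, the best worst-case $L^1$ rate of a loss minimizer is $n^{-1/4}$. Testing achieves $n^{-1/2}$, up to a necessary logarithm.

The barrier concerns minimization over the given class with a loss fixed in advance, and its hard instances have discrete labels. It does not cover data-driven choices of the loss, minimization over an enlarged class, or the stronger assumption that the head can represent the coverage of every interval. The audit procedure is a statistical construction, and we make no claim about its computational efficiency.

## References

Anonymous. Conditional coverage estimation for high-quality prediction intervals. Manuscript under double-blind review.

Y. Bao, C. Zhang, Z. Wang, H. Ren, and C. Zou. Shape-adaptive conditional calibration for conformal prediction via minimax optimization. *arXiv:2603.23374*, 2026.

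Y. Baraud. Tests and estimation strategies associated to some loss functions. *Probability Theory and Related Fields*, 180, 2021.

R. F. Barber. Is distribution-free inference possible for binary regression? *Electronic Journal of Statistics*, 14, 2020.

S. Braun, D. Holzmüller, M. I. Jordan, and F. Bach. Conditional coverage diagnostics for conformal prediction. *arXiv:2512.11779*, 2025.

T. Dimitriadis, T. Fissler, and J. Ziegel. The efficiency gap. *arXiv:2010.14146*, 2020.

T. Fissler and J. Ziegel. Higher order elicitability and Osband's principle. *Annals of Statistics*, 44, 2016.

R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika*, 108, 2021.

W. S. Lee, P. L. Bartlett, and R. C. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 44, 1998.

I. Ohn. Coverage and shape of conformal highest-density sets: A minimax theory. *arXiv:2611.11909*, 2026.

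T. Pearce, M. Zaki, A. Brintrup, and A. Neely. High-quality prediction intervals for deep learning: A distribution-free, ensembled approach. *arXiv:1802.07167*, 2018.

W. Polonik. Measuring mass concentrations and estimating density contour clusters: An excess mass approach. *Annals of Statistics*, 23, 1995.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.

Z. Zhou, X. Zhang, C. Tao, and Y. Yang. Conformal prediction assessment: A framework for conditional coverage evaluation and selection. *arXiv:2603.27189*, 2026.

---

Appendix A contains two standard lemmas. Appendix B proves the barrier, Appendix C the upper bounds, and Appendix D the lower bound for all procedures. The value of $C$ may change between occurrences.

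## A Further Details on the Multiplier and Uniform Convergence

**Lemma A.1.** *Under Assumption 2.2, $CP(h^*)=1-\alpha$, and there is $\mu\ge0$ such that $\rho_h\ge0$ almost surely for every hypothesis $h$.*

*Proof.* Two PIs can be spliced along any measurable set of features. Since $X$ is atomless, Lyapunov's convexity theorem shows that the set of attainable pairs $(IW,CP)$ is convex. Hence

$$\Gamma(t)=\sup\{CP: IW\le t\}$$

is concave and nondecreasing on $[0,\infty)$, and so is continuous at $W^*>0$. For $t<W^*$ we have $\Gamma(t)\le1-\alpha$. Therefore

$$1-\alpha\le CP(h^*)\le\Gamma(W^*)\le1-\alpha.$$

Let $\mu\ge0$ be a supergradient of $\Gamma$ at $W^*$. Then $h^*$ maximizes $CP-\mu\,IW$ over all PIs. If $\rho_h<0$ on a set of positive probability, using the interval of $h$ on that set would give a strictly larger value. □

**Lemma A.2.** *Let $G:[0,1]^6\to\mathbb R$ be $B$-Lipschitz, and let $f_h=G(k_h,A_h,P_h,w_h,k^*,A^*)$. For a $d$-class and a universal constant $C$,*

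$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n f_h(x_i,y_i)-\mathbb Ef_h\Big|\le CB\sqrt{d/n}.$$

*Proof.* For every probability measure $Q$, a class of $[0,1]$-valued functions of VC-subgraph dimension at most $d$ has $L^2(Q)$ metric entropy at most $Cd\log(e/t)$ at radius $t\le1$ (van der Vaart & Wellner, 1996, Theorem 2.6.7). This applies to $L$, $U$, $P$ and to the indicators $\mathbf 1\{L(x)\le y\}$ and $\mathbf 1\{y\le U(x)\}$. With a larger $C$, it therefore applies to $w_h$ and $k_h$.

By Jensen's inequality, $\|A_h-A_{h'}\|_{L^2(Q)}$ is at most the $L^2$ distance between $k_h$ and $k_{h'}$ when $x\sim Q$ and $y\sim\pi(\cdot\mid x)$. So the bound also holds for $A_h$, and consequently for $(f_h-G(0))/B$. The entropy-integral inequality (Theorem 2.14.1 of the same book) gives the result. □

## B Mathematical Developments for Theorem 4.1

We use the family of Section 5.1. Fix a block. For an observation in this block, let $Z$ be the loss of the option-1 report minus the loss of the option-0 report. It is a function of 24 outcomes, each consisting of a part and a label. Conditionally on the block, every outcome has probability at least $\alpha/32$ under either option.

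Let $\bar z_s$ and $\sigma_s^2$ be the mean and variance of $Z$ when the law uses option $s$. Let $\Lambda=\max Z-\min Z$. The next lemma compares the signal $\bar z_0-\bar z_1$ with the noise.

**Lemma B.1.** *We have $\bar z_0-\bar z_1\le\alpha\Lambda/(8J^2)$ and $\sigma_s^2\ge\alpha\Lambda^2/64$.*

*Proof.* The two laws differ only on parts $(t,1)$ and $(t,2)$. On part $(t,1)$, the values of $Z$ form the vector $\ell_{t,a_1}-\ell_{t,a_0}$, and the difference of the laws is

$$q^t_{a_0}-q^t_{a_1}=-(-1)^t\delta v.$$

On part $(t,2)$, both vectors change sign. Summing over the four parts and applying (5.1) gives

$$\bar z_0-\bar z_1=\frac\delta4\big(F(a_1)-F(a_0)\big)\le\frac{\delta\,|F(a^\sharp)|}{2J}.$$

On part $(0,3)$, the values of $Z$ form the vector $\ell_{1,a^\sharp}-\ell_{0,a^\sharp}$. Since $v=(1,-2,1)$, it follows that $|F(a^\sharp)|\le2\Lambda$. Substituting $\delta=\alpha/(8J)$ proves the first claim.

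For the second claim, retain only two outcomes at which $Z$ is largest and smallest. They contribute at least $(\alpha/32)\Lambda^2/2$ to the variance. □

*Proof of Theorem 4.1.* Draw $\theta$ uniformly from $\{0,1\}^d$ and fix a block $j$. Condition on the other coordinates of $\theta$, on the indices of the $N$ observations in block $j$, and on all observations outside it. This information is independent of $\theta_j$. Let $S$ be the sum of the $N$ values of $Z$.

*Reduction to a threshold.* For each $s$, consider the hypotheses whose interval and head both use option $s$ in block $j$. They incur identical losses inside the block. Their first minimizer $h^{(s)}$ is therefore determined by the conditioning. The objective of $h^{(1)}$ minus that of $h^{(0)}$ equals $(S-z)/n$, where $z$ is also determined by the conditioning.

If $\theta_j=s$, then $\hat h$ is wrong in block $j$ unless $\hat h=h^{(s)}$. So it is wrong when $\theta_j=0$ and $S<z$, and when $\theta_j=1$ and $S>z$. When $S=z$, the tie-breaking order excludes a fixed one of $h^{(0)},h^{(1)}$.

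*Probability of a wrong block.* If $\Lambda=0$, then $S$ is constant, and $\hat h$ is surely wrong for one value of $\theta_j$.

Now suppose $\Lambda>0$ and $n/(2d)\le N\le2n/d$. By Lemma B.1,

$$\frac{N(\bar z_0-\bar z_1)/2}{\sigma_s\sqrt N}\le\frac{\sqrt{\alpha N}}{2J^2}\le\frac{\sqrt{2\alpha}}2<0.23.$$

Since $|Z-\bar z_s|\le\Lambda$, the Berry–Esseen theorem bounds the error in the normal approximation to the distribution function of $S$ by

$$\frac{\Lambda}{\sigma_s\sqrt N}\le\frac8{\sqrt{\alpha N}}\le0.1.$$

A standard normal variable exceeds $0.23$ with probability greater than $0.4$. If $z\ge N(\bar z_0+\bar z_1)/2$, then $S<z$ has probability at least $0.3$ under $\theta_j=0$. Otherwise, $S>z$ has probability at least $0.3$ under $\theta_j=1$.

*Summing over blocks.* By Chebyshev's inequality, $N$ lies in the stated range with probability at least $0.8$. Each block is thus wrong with probability at least $0.8\cdot0.3/2>1/10$. It follows that, with probability at least $1/20$, at least a fraction $1/20$ of the blocks are wrong. On this event (5.2) gives

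$$\widetilde{CE}_1(\hat h)\ge\frac{\delta}{40}\ge\frac{\alpha}{640}\Big(\frac dn\Big)^{1/4}.$$

Some fixed $\theta$ gives this event at least its average probability. The remaining assertions were verified in Section 5.1. □

## C Mathematical Developments for Theorems 4.2 and 4.3

### C.1 Proof of Theorem 4.2

Put $g_h=A_h-\mu w_h+\mu+1$, so that $g_h\ge1$. Given $X$, both squares in (3.1) contain the variance of $k_h$, which cancels:

$$\mathbb E[\ell_\mu(h)\mid X]=(A_h-P_h)^2-g_h^2.$$

By (2.2), $g^*-g_h=\rho_h\ge0$. Hence $(g^*)^2-g_h^2\ge2\rho_h$, and

$$\mathbb E\ell_\mu(h)-\mathbb E\ell_\mu(h^*)\ge\widetilde{CE}_2(h)^2+2\,\mathbb E\rho_h.$$

At the empirical minimizer, the left side is at most twice the uniform deviation of the empirical loss. Lemma A.2, with $B=C(1+\mu)^2$, proves the first bound. For the second, use $\widetilde{CE}_p\le\widetilde{CE}_2$ when $p\le2$, use $\widetilde{CE}_p\le\widetilde{CE}_2^{\,2/p}$ when $p\ge2$, and apply Jensen's inequality. □

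### C.2 Proof of Theorem 4.3

Let $\varphi(t)=\min\{t^2/\tau,|t|\}$, which is 2-Lipschitz. By Lemma A.2 and Markov's inequality, there is $K=K(\gamma)\ge1$ for which the following event $\mathcal E_1$ has probability at least $1-\gamma/2$. On both halves of the data and for all $h\in\mathcal H$, the averages of

$$k_h,\quad w_h,\quad A_h,\quad |k_h-k^*|,\quad|A_h-A^*|,\quad\varphi(A_h-P_h)$$

are within $K\epsilon$ of their expectations.

**Lemma C.1.** *There is $K_1=K_1(\gamma)$ such that, with probability at least $1-\gamma/2$, every audit $(h,h',\lambda)$ satisfies*

$$\big|\langle\psi\,(k_h-A_h)\rangle_2\big|\le\frac\tau4\langle\psi^2\rangle_2+K_1\epsilon.$$

*Proof.* Condition on $\mathcal D_1$ and the features of $\mathcal D_2$. This fixes $\mathcal N$ and all the functions $\psi$.

By Sauer's lemma, there are at most $(en/d)^{2d}$ patterns of $k_h$ on $\mathcal D_1$. A rounded head is determined by comparisons with at most $1/\epsilon$ thresholds at each feature, so there are at most $(en/(\epsilon d))^d$ rounded heads. Consequently

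$$\log|\mathcal N|\le Cd\log(e/\epsilon)=Cn\epsilon\tau.$$

For fixed $h,h'$, each coordinate of $\psi$ is monotone in $\lambda$. The resulting path has length at most $2$ in the norm $\langle|\cdot|\rangle_2$. It therefore has an $\epsilon$-net of at most $2/\epsilon+1$ of its points.

For a fixed audit, Hoeffding's lemma gives

$$\mathbb E\exp\Big(2\tau n'\Big[\pm\langle\psi(k_h-A_h)\rangle_2-\frac\tau4\langle\psi^2\rangle_2\Big]\Big)\le1.$$

Apply Markov's inequality and a union bound over both signs, all pairs $h,h'$, and all net points. With probability at least $1-\gamma/2$, all the bracketed quantities are at most

$$\frac{Cn\epsilon\tau+\log(2/\gamma)}{2\tau n'}\le C(\gamma)\,\epsilon,$$

where we used $n\epsilon\tau\ge1$ and $n'\ge n/3$. Passing from a net point to an arbitrary $\lambda$ costs at most $2\epsilon$. □

Set $K'=3K+K_1$, and work on the intersection of $\mathcal E_1$ with the event of Lemma C.1.

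**A candidate that passes.** Let $h^\circ$ be the member kept from the group of $h^*$. It has the same coverage indicators as $h^*$ on $\mathcal D_1$. Hence $h^\circ\in\mathcal N$, and

$$\mathbb E|A^\circ-A^*|\le\mathbb E|k^\circ-k^*|\le K\epsilon.$$

Also $|P^\circ-A^*|\le\epsilon$ on the features of $\mathcal D_2$. It follows that

$$\langle|A^\circ-P^\circ|\rangle_2\le3K\epsilon. \tag{C.1}$$

Lemma C.1 now gives $T(h^\circ)\le K'\epsilon$.

**Width and coverage.** By the selection rule,

$$\langle\hat w\rangle_2\le\langle w^\circ\rangle_2\le\langle w^*\rangle_2.$$

Thus $IW(\hat h)\le W^*+2K\epsilon$. Every member of $\mathcal N$, including $\hat h$, has $CP\ge1-\alpha-2K\epsilon$. For $h\in\{\hat h,h^\circ\}$, we obtain

$$\langle\rho_h\rangle_2=\langle A^*-A_h\rangle_2+\mu\langle w_h-w^*\rangle_2\le4K\epsilon. \tag{C.2}$$

The term containing $\mu$ is nonpositive, so this bound does not depend on the multiplier.

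**Coverage error.** Let $\Delta=\hat A-\hat P$, and consider the audit of $\hat h$ with $h'=h^\circ$ and $\lambda=\mu$. By (2.2),

$$\Delta-D=(A^\circ-P^\circ)+\rho^\circ-\hat\rho.$$

Regrets are nonnegative, so (C.1) and (C.2) give $\langle|\Delta-D|\rangle_2\le11K\epsilon$. Moreover, $\tau\psi^2\le\psi D=\varphi(D)$. Using Lemma C.1 again,

$$K'\epsilon\ge T(\hat h)\ge\Big\langle\psi D-\frac{3\tau}4\psi^2\Big\rangle_2-(11K+K_1)\epsilon\ge\frac14\langle\varphi(D)\rangle_2-(11K+K_1)\epsilon.$$

Since $\varphi$ is 2-Lipschitz, $\langle\varphi(\Delta)\rangle_2\le C\epsilon$. On $\mathcal E_1$, this implies $\mathbb E\varphi(\Delta)\le C\epsilon$.

For $p\ge2$, use $|\Delta|^p\le\varphi(\Delta)$. For $p\le2$, split $\Delta$ according to whether $|\Delta|\le\tau$. The small part has squared $L^2$ norm at most $C\tau\epsilon$. The large part is bounded by $1$ and has $L^1$ norm at most $C\epsilon$. Therefore

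$$\|\Delta\|_p\le C\big(\sqrt{\tau\epsilon}+\epsilon^{1/p}\big)\le Cr_p.\qquad\square$$

## D Mathematical Developments for Theorem 4.4

We prove a lower bound for each term of $r_p$ and use the class corresponding to the larger term. Both constructions use the mixtures of Section 5.3, with $q_1\ge1-3\alpha/2$. All their hypotheses have intervals $[0,\nu(1+t)]$ with $t\in[0,1]$, so none is poor.

For the output interval $\hat I$, define

$$\beta_i(x)=Q_i(\hat I(x)),\qquad\omega=\beta_1-\beta_3.$$

Its conditional coverage is $q\cdot\beta\le\beta_1+0.15$, and $\beta_3\le\hat w/0.9$. An output that is not poor thus satisfies $\int\omega\ge1/4$.

Each construction places a prior on the distribution. If $\int\omega<1/4$ has probability greater than $1/2$ under this prior, the theorem follows. We may therefore assume

$$\mathbb P\Big(\int\omega\ge1/4\Big)\ge1/2. \tag{D.1}$$

Any bound on a probability averaged over the prior holds for at least one distribution in its support.

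### D.1 The Polynomial Term

For $\theta\in\{0,1\}^d$, let $t_\theta$ equal $\theta_j$ on the left half of block $j$ and $1-\theta_j$ on the right half. The hypotheses

$$h_\theta=(0,\ \nu(1+t_\theta),\ b_1+\nu t_\theta)$$

form a $d$-class.

Put $\xi=\frac1{10}\sqrt{d/n}$. Divide $[0,1)$ into $M$ equal cells refining the half-blocks, with $M$ large. Let $H(x)$ be constant on cells, with independent Bernoulli$(\xi)$ values. Draw $\theta$ uniformly and use the weights

$$q(x)=b+\tfrac\nu2H(x)\,v_{t_\theta(x)},\qquad v_0=(0,-1,1),\quad v_1=(-1,1,0).$$

By (5.3), every realization satisfies Assumption 2.2 with $h^*=h_\theta$, multiplier $1$ and $W^*=3\nu/2$.

**The sample reveals little about $\theta$.** Average over $H$. Unless two observations share a cell, the sample has the law obtained by replacing $H$ with $\xi$. The total variation error of this replacement is at most $n^2/M$.

After the replacement, flipping one coordinate of $\theta$ gives Kullback–Leibler divergence at most $3\alpha n\xi^2/(2d)\le0.0015$, by the chi-square bound. By Pinsker's inequality, for large $M$ the original sample laws differ by at most $1/16$ in total variation.

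**The output is sensitive to $H$.** Define

$$S(\theta)=\int|\beta\cdot v_{t_\theta}|\,dx.$$

This is a sum of $d$ terms in $[0,1/d]$, and the $j$th term depends only on the output and $\theta_j$. The total variation bound, applied to each term, gives

$$\mathbb ES(\mathbf 1-\theta)\le\mathbb ES(\theta)+1/16.$$

Since $v_0+v_1=(-1,0,1)$, we also have $S(\theta)+S(\mathbf 1-\theta)\ge\int|\omega|$. By (D.1), $\mathbb ES(\theta)\ge1/32$.

The set $E=\{x:|\beta\cdot v_{t_\theta}|\ge1/64\}$ therefore has expected measure at least $1/64$. So $|E|\ge1/128$ with probability at least $1/128$.

**Unobserved cells produce error.** At $x\in E$, the two values of $H(x)$ give coverages at least $\nu/128$ apart. At least one of them gives $|\hat A(x)-\hat P(x)|\ge\nu/256$.

Condition on $\theta$, the sample and the output. The values of $H$ on unvisited cells remain independent Bernoulli$(\xi)$ variables. The measure of the set of points of $E$ in these cells with error at least $\nu/256$ has conditional mean at least $\xi(|E|-n/M)$ and variance at most $1/M$. When $|E|\ge1/128$ and $M$ is large, it exceeds $\xi/256$ with conditional probability at least $1/2$.

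Thus, with probability at least $1/256$,

$$\widetilde{CE}_p\ge\frac\nu{256}\Big(\frac\xi{256}\Big)^{1/p}\ge c\,(d/n)^{1/(2p)}.$$

### D.2 The Logarithmic Term

Let $J=\lceil(n/d)^{1/4}\rceil$. If $J<2^{20}$, the first term of $r_p$ is at most a constant multiple of the second, and Section D.1 suffices. Assume $J\ge2^{20}$ and put

$$\eta=\frac\alpha8\sqrt{\frac{d\log J}n}.$$

Since $\sqrt{d/n}\le4/J^2$, we have $2\eta\le\nu/J$.

On each block, take orthogonal, mean-zero, $\pm1$-valued functions $s_1,\dots,s_J$, such as rescaled Rademacher functions. Draw $\theta$ uniformly from $\{1,\dots,J\}^d$. On block $j$, let $s_\theta=s_{\theta_j}$, and let $t_\theta$ equal $\theta_j/J$ on the left half and $1-\theta_j/J$ on the right half. Define

$$q=b+\eta s_\theta(1,0,-1),\qquad h_\theta=(0,\ \nu(1+t_\theta),\ b_1+\nu t_\theta+\eta s_\theta).$$

By (5.3), $h_\theta$ is optimal at every $x$. Its head is exact, its marginal coverage is $1-\alpha$, and its average width is $3\nu/2$.

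**The dimension.** Because $2\eta\le\nu/J$, the upper endpoint and the head are monotone in $\theta_j$ at each $x$ in block $j$. Two points above the same block then yield at most three subgraph patterns. A shattered set has at most one point per block, so the hypotheses form a $d$-class.

**Reduction to a correlation.** The coverage error is

$$\hat A-\hat P=(b\cdot\beta-\hat P)+\eta s_\theta\omega.$$

Let $f$ be $(b\cdot\beta-\hat P)/\eta$ clipped to $[-1,1]$. It depends only on the output. Since $|\omega|\le1$, clipping cannot increase the error, and so

$$\widetilde{CE}_1\ge\eta\int|f+s_\theta\omega|\ge\eta\Big(\int\omega-\Big|\int s_\theta f\Big|\Big). \tag{D.2}$$

**Bounding the correlation.** Let $f_{j,i}$ be the average of $s_if$ over block $j$. Bessel's inequality gives $\sum_if_{j,i}^2\le1$.

Fix the coordinates of $\theta$ other than $j$. Let $\mathbb P_i$ be the sample law when $\theta_j=i$, and let $\mathbb P_0$ be the sample law with weights $b$ on block $j$. Then

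$$\mathbb E_0\Big(\frac{d\mathbb P_i}{d\mathbb P_0}\Big)^2=\Big(1+\frac{\eta^2}d\Big(\frac1{b_1}+\frac1{b_3}\Big)\Big)^n\le\exp\Big(\frac{3n\eta^2}{\alpha d}\Big)\le\sqrt J.$$

By the Cauchy–Schwarz inequality,

$$\frac1J\sum_{i=1}^J\mathbb E_i|f_{j,i}|\le J^{1/4}\Big(\frac1J\sum_{i=1}^J\mathbb E_0f_{j,i}^2\Big)^{1/2}\le J^{-1/4}\le\frac1{32}.$$

Averaging over blocks gives $\mathbb E|\int s_\theta f|\le1/32$. Hence $|\int s_\theta f|>1/8$ has probability at most $1/4$. By (D.1) and (D.2), with probability at least $1/4$,

$$\widetilde{CE}_p\ge\widetilde{CE}_1\ge\frac\eta8\ge\frac\alpha{128}\sqrt{\frac{d\log(n/d)}n}.$$

Together with Section D.1, this proves Theorem 4.4. □
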